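# Size of swap tests for equal correlation matrices with paired high-dimensional Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the equality of two correlation matrices from $n$ paired observations can be calibrated by swapping the observations within randomly chosen pairs. Under the null hypothesis, these swaps preserve the distribution of the data only if the cross-correlation matrix is symmetric. We ask whether the calibration is nevertheless valid for the average of squares, and for the sum of exceedances over a fixed threshold, of standardized Fisher transform differences. We consider centred Gaussian data with unit variances, dimension $p\to\infty$, smallest eigenvalue bounded away from zero and canonical correlations bounded away from one. For $p=o(n^4)$ the tests hold their level asymptotically with no further assumption on the dependence, and we determine when they are asymptotically exact. Over matrices with eigenvalues in a sufficiently wide fixed interval, they hold every level asymptotically if and only if $p=o(n^5)$. For $p/n^5\to\infty$ we give an example in which a 5% test has limiting size above 10%.

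**Keywords:** correlation matrix, Fisher transform, permutation test, paired data, high-dimensional data

## 1 Introduction

Gene expression is often recorded twice on each patient, for instance in a tumor and in the adjacent tissue. Biologists want to know whether the genes are correlated in the same way in both conditions, which leads to testing
$$H_0:R_1=R_2\quad\text{vs}\quad H_1:R_1\ne R_2$$
with many more genes than patients.

Caballe, Bochkina, Mayer and Papastathopoulos (2018) proposed three statistics for this problem: the average of squares, the maximum and the sum of exceedances of standardized Fisher transform differences. To account for dependence among genes, they recompute each statistic after exchanging the two samples of a random subset of patients. This is exact when the cross-correlation matrix $R_{12}$ is symmetric, as it is in both of their null simulation models. However, $H_0$ does not make $R_{12}$ symmetric. We ask whether the swap test holds its level over the whole null hypothesis, and up to what dimension.

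Two lines of earlier work are relevant. The first derives null distributions for independent samples; see Li and Chen (2012) for covariances, and Zheng et al. (2019) for correlations with $p$ proportional to $n$. Closest to the sum of exceedances is the work of Chen, Guo and Qiu (2019), who treat thresholded covariance differences as a U-statistic in the variables. They allow non-Gaussian data, but need $\beta$-mixing variables and diverging thresholds.

The second line studies randomization tests when invariance fails. Romano (1990), Omelka and Pauly (2012) and Chung and Romano (2013) work in fixed dimension. Wang and Xu (2022) treat a quadratic statistic for means under arbitrary covariances, and Chernozhukov et al. (2022) treat maxima of means. These results do not cover a sum of order $p^2$ nonlinear, studentized and possibly discontinuous terms, whose individual approximation errors accumulate.

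For Gaussian data and a fixed threshold, under the non-degeneracy condition (2) below, we find two opposing effects. At first order, asymmetry can only inflate the swapped differences, which makes the test conservative. Against this, the statistic contains a sum of single-gene terms. Its first three orders are reproduced or left unchanged by the swaps, but the next one is not. That term becomes visible at $p\asymp n^5$ and can make the test liberal. To our knowledge neither effect has been described before.

Section 2 sets up the problem, Section 3 states the results and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Hypothesis testing problem

### 2.1 Problem setting

Let $(X_k,Y_k)$, $k=1,\dots,n$, be independent copies of
$$(X,Y)\sim N_{2p}(0,R),\qquad R=\begin{bmatrix}R_1&R_{12}\\R_{12}^\top&R_2\end{bmatrix},\tag{1}$$
where $R$ is a correlation matrix that may depend on $n$. We assume $H_0$ throughout. For a fixed $\kappa\in(0,1)$ we also assume
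$$R\succeq\kappa I,\qquad R\succeq\kappa\,\mathrm{diag}(R_1,R_2).\tag{2}$$
The second inequality says that the canonical correlations between $X$ and $Y$ are at most $1-\kappa$.

The index $t=(i,j)$, $i<j$, runs over the $m=p(p-1)/2$ pairs of genes. We write
$$r_t=(R_1)_{ij},\quad c_i=(R_{12})_{ii},\quad e_t=\tfrac12(R_{12}-R_{12}^\top)_{ij},\quad \tau=\operatorname{tr}R^2,\quad\lambda=\lambda_{\max}(R).$$

### 2.2 Correlation of sample correlation coefficients

For a pair $t$, denote by $r,r',a,b,\zeta,\zeta'$ the correlations of $(X_i,X_j)$, $(Y_i,Y_j)$, $(X_i,Y_i)$, $(X_j,Y_j)$, $(X_i,Y_j)$ and $(Y_i,X_j)$. The estimates of $r$ and $r'$ have asymptotic correlation (Dunn and Clark, 1969)
$$\psi_t=\frac{ab+\zeta\zeta'+\frac12rr'(a^2+b^2+\zeta^2+\zeta'^2)-r(a\zeta+b\zeta')-r'(a\zeta'+b\zeta)}{(1-r^2)(1-r'^2)}.\tag{3}$$
Randomly swapped data have correlation matrix $\bar R$, obtained by replacing $R_{12}$ with its symmetric part.

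**Lemma 1** (*Effect of symmetrization*). We have $\psi_t(\bar R)=\psi_t(R)+e_t^2/(1-r_t^2)$. Hence
$$s_t:=\left\{\frac{1-\psi_t(R)}{1-\psi_t(\bar R)}\right\}^{1/2}\ge1 .$$

*Proof.* Put $r=r'=r_t$ and $\zeta,\zeta'=y\pm e_t$ in (3). The terms of the numerator that involve $e_t$ add up to $-e_t^2(1-r_t^2)$. ∎

### 2.3 Test statistics

Sample correlations are $\langle x,y\rangle/(|x||y|)$ for data columns $x,y\in\mathbb R^n$. Substituting them in (3) gives $\hat\psi_t$. With $g=\operatorname{artanh}$, let
$$\hat d_t=\frac{\sqrt{n-3}\,\{g(\hat r)-g(\hat r')\}}{\{2(1-\hat\psi_t)\}^{1/2}},\qquad T=\sum_tf(\hat d_t),\qquad f(x)=(|x|-uw)^2I(|x|>u),$$
where $u\ge0$ and $w\in\{0,1\}$ are fixed. This is the sum of exceedances statistic. For $u=0$ it is $m$ times the average of squares.

For $\epsilon\in\{-1,1\}^n$, let $T^\epsilon$ be the statistic recomputed after exchanging $X_k$ and $Y_k$ whenever $\epsilon_k=-1$. With $\epsilon$ uniform, the swap p-value is
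$$\hat\alpha=\Pr(T^\epsilon\ge T\mid\text{data}).$$

## 3 Null distributions and asymptotic size

### 3.1 Average of squares and sum of exceedances tests

The following theorem needs no sparsity or mixing, and the statistic need not be asymptotically normal.

**Theorem 1** (*Level of the swap test*). Assume (1), (2), $H_0$ and $n,p\to\infty$. If
$$p^2=o(n^5\tau)\quad\text{and}\quad p\lambda=o(n^2\tau),\tag{4}$$
then $\limsup\Pr(\hat\alpha\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$. If also $\sum_te_t^2=o(\tau)$, then $\hat\alpha$ is asymptotically uniform.

**Corollary 1.** Assume (1), (2), $H_0$ and $n,p\to\infty$. Condition (4) holds in each of the following cases:

1. $p=o(n^4)$;
2. $p=o(n^5)$ and $\lambda=o(n^2)$;
3. $p=o(n^2\lambda)$, which allows any dimension when $\lambda\asymp p$.

In the first case, $\hat\alpha$ is asymptotically uniform if and only if $\sum_te_t^2=o(\tau)$.

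Both results are proved in Section 5.7.

### 3.2 Critical dimension

Let $H_q$ be the Hermite polynomials and $f_q=\mathbf E\{f(\xi)H_q(\xi)\}$, where $\xi\sim N(0,1)$. Since $f$ is a non-constant, nondecreasing function of $|x|$, we have $f_2>0$. Let $\hat c_i$ be the sample version of $c_i$. The single-gene terms come from the next expansion.

**Lemma 2** (*Conditional mean for independent genes*). For independent genes $i$ and $j$, let $L_n(a,b)=\mathbf E\{f(\hat d_{ij})\mid\hat c_i=a,\hat c_j=b\}$. Uniformly on compact subsets of $(-1,1)^2$,
$$L_n=f_0+n^{-1}\beta+n^{-2}\gamma+O(n^{-3}),$$
where $\gamma$ is smooth and
$$\beta(a,b)=-\frac{f_2}2+\frac{f_4(1+2ab)}{24}+(a-b)^2h(ab),\qquad h(x)=\frac{2f_2(1-2x)(1+x)-f_4x(2+x)}{8(1-x)^2}.$$

The proof is in Section 5.2. Below, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2** (*Failure at $p\asymp n^5$*). For each $u$ and $w$ there are constants $\kappa_0,K>0$ and $\mu\ge0$, and null matrices $R$ with eigenvalues in $[\kappa_0,1/\kappa_0]$, with the following property. If $n\to\infty$ and $p/n^5\to\theta\in(0,\infty]$, then
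$$\Pr(\hat\alpha\le\alpha)\to1-\Phi\left(\frac{\mu+z_\alpha\sqrt{1+1.314K\theta}}{\sqrt{1+2.21K\theta}}\right),\tag{5}$$
where the case $\theta=\infty$ is read as a limit.

For every $\theta>0$, the limit (5) exceeds $\alpha$ when $\alpha$ is small enough. For $\theta=\infty$ it does so for all $\alpha<1/2$, and it is about $0.102$ at $\alpha=0.05$.

Matrices with eigenvalues in $[\kappa,1/\kappa]$ satisfy (2) with constant $\kappa^2$. Applying the two theorems along subsequences therefore gives the critical dimension.

**Corollary 2.** Fix $\kappa\le\kappa_0$ and let $n,p\to\infty$. With the supremum taken over null matrices with eigenvalues in $[\kappa,1/\kappa]$,
$$\limsup\,\sup_R\Pr(\hat\alpha\le\alpha)\le\alpha\ \text{ for all }\alpha\in(0,1)\iff p=o(n^5).$$

### 3.3 Extreme value test

The maximum has no polynomial critical dimension. This follows from Lemma 1 and known Gaussian approximations; see Section 5.9.

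**Theorem 3** (*Level of the extreme value test*). Assume (1), $H_0$, $R\succeq\kappa I$ and $2\le p\le n^A$ for a fixed $A$. Then the swap p-value of $T_M=\max_t|\hat d_t|$ satisfies $\limsup\Pr(\hat\alpha\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

## 4 Discussion

Our results support the swap calibration well beyond the symmetric case. Within the range of Theorem 1, asymmetry of $R_{12}$ can make the test conservative but not liberal. The results are asymptotic, and we have not studied finite-sample accuracy.

Unknown means can be removed beforehand by a Helmert transformation, at the cost of one observation. Gene-specific variances are harmless if they are common to the two conditions. We do not cover non-Gaussian data, data-dependent thresholds, or data standardized separately in each condition before swapping. We also do not know whether the second part of (4) is necessary. It is used only to exclude cancellation between the pair terms and the single-gene terms.

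## 5 Appendix

### 5.1 Notation and preliminary bounds

Unless stated otherwise, constants $c,C$ depend only on $\kappa$, $f$ and fixed integers appearing in the argument. Until Section 5.6 the signs $\epsilon$ are fixed, and sample quantities refer to the swapped data. Define
$$A_t(X)=X_iX_j-\tfrac12r_t(X_i^2+X_j^2),\qquad W_t=\frac{A_t(X)-A_t(Y)}{(1-r_t^2)\{2(1-\psi_t(R))\}^{1/2}},$$
$$V_i=\frac{X_i^2-Y_i^2}{2(1-c_i^2)^{1/2}},\qquad U_i=\frac{X_iY_i-c_i(X_i^2+Y_i^2)/2}{1-c_i^2}.$$
The variables $W_t,V_i,U_i$ have mean zero and variance one. A swap changes the sign of $W_t$ and $V_i$ and fixes $U_i$. Let $\Omega=(\omega_{tt'})$ be the covariance matrix of $(W_t)$. With a subscript $k$ for the patient, put
$$W_t^{[q]}=n^{-q/2}\sum_{k_1,\dots,k_q\text{ distinct}}\ \prod_{l=1}^q\epsilon_{k_l}W_{tk_l},\qquad K_i=n^{-3/2}\sum_{k,l,l'\text{ distinct}}U_{ik}\,\epsilon_lV_{il}\,\epsilon_{l'}V_{il'},$$
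and define $V_i^{[q]}$ like $W_t^{[q]}$. We use three facts.

**(a)** A quadratic form in $(X,Y)$ with matrix $A$ has variance $2\operatorname{tr}(ARAR)$. This is monotone in $R$, and so at least $2\kappa^2\|A\|_F^2$. It follows that $1-\psi_t\ge c$ at both $R$ and $\bar R$, and hence $s_t-1\asymp e_t^2$. The monomial $X_iX_j$ occurs only in $W_{ij}$, so for some $\delta>0$
$$\operatorname{var}\Big(\sum x_tW_t+\sum y_iV_i\Big)\ge\delta^2\sum x_t^2.\tag{6}$$
In particular $|\omega_{tt'}|\le1-\delta^2$ for $t\ne t'$.

**(b)** Let $\hat\lambda$ be the smallest eigenvalue of the $4\times4$ sample correlation matrix of a pair. The variance bound in (a) gives $|\hat d_t|\le C\sqrt n\,\hat\lambda^{-2}$. At least $n/2$ patients share a sign and contribute a Wishart matrix, so each negative moment of $\hat\lambda$ is bounded for large $n$. A sample covariance deviates from its mean by a fixed amount with probability $O(e^{-cn})$. Such events therefore contribute exponentially little to any moment of $\hat d_t$.

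**(c)** Let $f_q(s)=\mathbf E\{f(s\xi)H_q(\xi)\}$, which vanishes for odd $q$. By Dini's theorem, $\sum_qf_q(s)^2/q!$ converges uniformly on compact subsets of $(0,\infty)$. Differentiating the normal density gives $sf_q'(s)=f_{q+2}(s)+qf_q(s)$. Hence the $j$th derivative of $f_q(s)/\sqrt{q!}$ is $O\{(1+q)^j\}$.

We use a Hoeffding decomposition over genes, taken as if they were independent. Let $i',j'$ be independent copies of genes $i,j$, independent of the data, and put
$$J_{ij}=\mathbf E\{f(\hat d_{ij})-f(\hat d_{ij'})-f(\hat d_{i'j})+f(\hat d_{i'j'})\mid\text{data}\},\qquad\phi_i(a)=\sum_{j\ne i}\mathbf EL_n(a,\hat c_j).$$
The law of a single gene's data is invariant under swaps and under rotations of $\mathbb R^n$. Hence
$$T^\epsilon=\sum_tJ_t+\sum_i\phi_i(\hat c_i)+\text{constant},\tag{7}$$
where neither the constant nor the functions $\phi_i$ depend on $\epsilon$.

### 5.2 Expansion for two independent genes

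We prove Lemma 2. For each gene, scale its two columns to unit length. Their normalized sum and difference form an orthonormal frame. Given $(a,b)$, the $2\times2$ matrix $G$ of inner products between the two frames is a corner of a Haar orthogonal matrix. Its density is proportional to $\det(I-GG^\top)^{(n-5)/2}$ (Eaton, 1989, Chapter 7). Since $\hat\lambda\ge c\det(I-GG^\top)$, the complement of any fixed neighbourhood of $G=0$ contributes exponentially little.

Near zero, $\hat d/\sqrt{n-3}$ is a smooth odd function of $G$ with nonzero differential. Take it as one coordinate, together with three linear ones. In these coordinates the phase and the Jacobian are even and depend smoothly on $(a,b)$. Laplace's method gives a uniform expansion in powers of $1/n$ for any $f$ of polynomial growth.

Each coefficient has the form $\mathbf E\{f(\xi)P(\xi;a,b)\}$, where $P$ is a polynomial in $\xi$, smooth in $(a,b)$ and free of $f$. It therefore suffices to compute $\beta$ for polynomial $f$.

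Write $\sqrt n(\hat r,\hat r',\hat\zeta,\hat\zeta')=(x+d,x-d,y+e,y-e)$. Put $v=1-ab$, $\eta=(b-a)/v$ and $z=d\sqrt{2/v}$. Expanding $g$ and (3) gives
$$\hat d=z\left[1+\frac1n\left\{-\frac32+x^2+\frac{d^2}3+\frac{\psi^{(2)}}{2v}\right\}\right]+O_P(n^{-2}),$$
$$\psi^{(2)}=2ab(x^2+d^2)+y^2-e^2+\tfrac12(a^2+b^2)(x^2-d^2)-2(a+b)xy-2(a-b)de.$$
In the limit, $(x,y)$ and $(d,e)$ are independent centred normal pairs. The first has variances $(1+ab)/2$ and covariance $(a+b)/2$. The second has variances $v/2$ and correlation $\eta$. Given $z$, the expression in braces therefore has limiting mean $B_0+B_2z^2$, where
$$B_0=-1-\frac{ab}4+\frac{\eta^2}8(2-2v-v^2),\qquad B_2=\frac16+\frac{ab}{12}-\frac{\eta^2}8(2-4v+v^2).$$

Moreover $z=\sqrt{n/2}\,(\sqrt{1-\eta}\,G_{12}+\sqrt{1+\eta}\,G_{21})$ has variance exactly one. Since
$$\mathbf EG_{12}^4=\frac3{n(n+2)},\qquad\mathbf EG_{12}^2G_{21}^2=\frac{n+1}{(n-1)n(n+2)},$$
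its fourth cumulant is $-3(1+\eta^2)/n+O(n^{-2})$. The $1/n$ correction to the density of $z$ is a quartic polynomial times the normal density. So $\mathbf Ef(z)=f_0-(1+\eta^2)f_4/(8n)+O(n^{-2})$.

Finally, $\mathbf E\{\xi f'(\xi)\}=f_2$ and $\mathbf E\{\xi^3f'(\xi)\}=f_4+3f_2$. Thus
$$\beta=(B_0+3B_2)f_2+\{B_2-(1+\eta^2)/8\}f_4,$$
which simplifies to the stated formula. ∎

### 5.3 Sums over pairs of pairs

Let $\rho_{ij}$ be the Frobenius norm of the $2\times2$ covariance block between genes $i$ and $j$, including $i=j$. Then $\sum_{i,j}\rho_{ij}^2=\tau$. Since $R^2\preceq\lambda R$,
$$\tau_i:=\sum_j\rho_{ij}^2\le2\lambda\le2\sqrt\tau.\tag{8}$$

**Lemma 3.** Let $F$ be a function of the null correlation matrix of the three or four genes in two distinct pairs. Assume it is $C^{12}$ on the set where $\lambda_{\min}\ge\kappa/2$, and that:

1. $F$ is unchanged when any gene changes sign in both conditions;
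2. $F=0$ when a gene belonging to only one of the pairs is independent of the other genes.

Then $\sum_{t\ne t'}|F(R_{t\cup t'})|\le C\|F\|_{C^{12}}\,\tau^2$.

*Proof.* Multiply $F$ by a smooth sign-invariant cutoff that equals one where $\lambda_{\min}\ge\kappa$ and is supported where $\lambda_{\min}>\kappa/2$. The off-diagonal blocks $x_E$, indexed by the edges $E$ between genes, now range over linear spaces.

In each $x_E$, split $F$ into three parts: its value at $x_E=0$, its odd part, and the rest. Give these parts multiplicities $n_E=0,1,2$. The last two parts are
$$\tfrac12\int_{-1}^1\partial_sF(sx_E)\,ds\quad\text{and}\quad\tfrac12\int_{-1}^1(1-|s|)\,\partial_s^2F(sx_E)\,ds.$$
Thus $F$ is a sum of terms indexed by multigraphs $(n_E)$, each bounded by $C\|F\|_{C^{12}}\prod\rho_E^{n_E}$. By the two hypotheses, a term vanishes unless all degrees are even and every unshared gene has positive degree.

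With three genes, a surviving graph contains a double edge or a triangle. The corresponding sums over genes are at most $p\tau$ and $\tau^{3/2}$.

With four genes, the single edges form a 4-cycle, a triangle or the empty graph. So the multigraph contains one of the following: a 4-cycle, a triangle with a pendant double edge, two disjoint double edges, or a star of three double edges. The corresponding sums are at most $\operatorname{tr}\rho^4$, $\operatorname{tr}\rho^3\max_i\tau_i$, $\tau^2$ and $\sum_i\tau_i^3$. Each is $O(\tau^2)$ by (8). ∎

Taking $F=\omega_{tt'}^2$ gives
$$\|\Omega\|_F\le C\tau.\tag{9}$$

### 5.4 The pair terms

**Lemma 4.** Suppose that either all signs equal one, in which case put $s=1$, or $n^{-1}\sum\epsilon_k\to0$, in which case put $s=s_t$. Let
$$P_t=f_0(s)-f_0+\sum_{q=2}^Q\frac{f_q(s)}{q!}W_t^{[q]}.$$
Then $\lim_{Q\to\infty}\limsup_n\tau^{-2}\,\mathbf E\{\sum_t(J_t-P_t)\}^2=0$.

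*Proof.* Let $F_n=\mathbf E\{(J_t-P_t)(J_{t'}-P_{t'})\}$. It is sign-invariant because $f$ is even. If one gene of $t$ is independent of the other genes, then $J_t$ and $P_t$ both have conditional mean zero given those genes. So $F_n$ has the two properties in Lemma 3.

*Limit.* Take any convergent sequence of parameter matrices. The delta method gives $\hat d_t=sW_t^{[1]}+o_P(1)$, because in the second case $\hat\psi_t$ estimates $\psi_t(\bar R)$. Newton's identities give $W_t^{[q]}=H_q(W_t^{[1]})+o_P(1)$. Lemma 2 gives $J_t=f(\hat d_t)-f_0+o_P(1)$. All moments are bounded by (b), and $f$ is almost everywhere continuous. Hence, uniformly,
$$F_n\to F_\infty=\sum_{q>Q}f_q(s)f_q(s')\,\omega_{tt'}^q/q!,$$
where $s'$ is the factor for $t'$.

By (c), $F_\infty\to0$ uniformly as $Q\to\infty$, which deals with the $m\le\tau^2$ terms with $t=t'$. For $t\ne t'$, facts (a) and (c) give $\|F_\infty\|_{C^{12}}\to0$. It remains to show that $F_n$ is bounded in $C^{13}$ for fixed $Q$. The Arzelà–Ascoli theorem then gives $F_n\to F_\infty$ in $C^{12}$, and Lemma 3 finishes the proof.

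*Smoothness.* Expand $J_t$ and $J_{t'}$ using separate independent copies. It is then enough to bound the parameter derivatives of $\mathbf E\{\Theta(\hat d_t,\hat d_{t'})A\}$. Here $t\ne t'$, the function $\Theta$ has polynomial growth, and $A$ is a product of at most two variables $W^{[q]}$.

Let $S$ be the sample covariance matrix of the genes involved. Its mean lies in the compact set of null matrices with $\lambda_{\min}\ge\kappa/2$. Let $\chi$ be a smooth cutoff that equals one near this set and is supported in a small neighbourhood of it. For the part with the factor $1-\chi(S)$, differentiate $A$ and the Gaussian density of the data. By (b), the result is $O(n^Ce^{-cn})$.

For the other part, write each swapped observation as the square root of its covariance matrix times a standard normal vector. Let $\nabla$ be the gradient in these normal vectors and $\nabla^*$ its Gaussian adjoint. Call a variable *regular* if every parameter derivative is bounded in every Gaussian Sobolev norm, uniformly in $n$ and $\epsilon$. Regularity is preserved by products and by smooth functions with bounded derivatives. It is also preserved by $\nabla^*$, which maps $\mathbb D^{j+1,r}$ to $\mathbb D^{j,r}$ with a dimension-free bound (Meyer's inequalities; Nualart, 2006, Section 1.5).

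The variables $W^{[q]}$ and $\sqrt n(S-\mathbf ES)$ are regular, being polynomials of fixed degree whose parameter derivatives are bounded in $L^2$. On the support of $\chi$, we have $\hat d_t=D_t:=\sqrt{n-3}\,G_t(S)$, with $G_t$ smooth and compactly supported. Under $H_0$ we have $G_t(\mathbf ES)=0$, so Taylor's formula shows that $D_t$ is regular.

Let $\Gamma$ be the Gram matrix of $\nabla D_t$ and $\nabla D_{t'}$. On the support of $\chi$, with $M=x_1G_t'(S)+x_2G_{t'}'(S)$,
$$x^\top\Gamma x\ge c\operatorname{tr}(MSM)\ge c|x|^2.$$
The last step holds because $G_t'$ has a nonzero $(X_i,X_j)$ entry where $G_{t'}'$ has none, and conversely.

For smooth $\Theta$, and regular $A$ supported where $S\in\operatorname{supp}\chi$, integration by parts gives
$$\partial\,\mathbf E\{\Theta(D)A\}=\mathbf E\Big[\Theta(D)\Big\{\partial A+\nabla^*\Big(A\sum_{a,b\in\{t,t'\}}\partial D_a\,(\Gamma^{-1})_{ab}\nabla D_b\Big)\Big\}\Big].$$
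The new weight is regular and has the same support, so the identity can be iterated. The resulting bounds involve only the growth of $\Theta$. They extend to our $\Theta$ by mollification. ∎

### 5.5 The single-gene terms

Define
$$\ell_i(a)=\frac a2\sum_{j\ne i}\partial_a\beta(a,c_j),\qquad a_i=\frac{(1-c_i^2)\,\ell_i(c_i)}{n^2},\qquad b_i=\frac{(1-c_i^2)^2\,\ell_i'(c_i)}{n^{5/2}}.$$

**Lemma 5.** There is a swap-invariant variable $\mathcal I$ such that, uniformly in $\epsilon$,
$$\sum_i\phi_i(\hat c_i)=\mathcal I+\sum_ia_iV_i^{[2]}+O_{L^2}(pn^{-5/2}\sqrt\tau).\tag{10}$$
If $\max_i|\ell_i(c_i)|=O(p/n)$, then
$$\sum_i\phi_i(\hat c_i)=\mathcal I+\sum_ib_iK_i+O_{L^2}(pn^{-3}\sqrt\tau).\tag{11}$$

*Proof.* The quantities $N_i=(2n)^{-1}\sum_k(X_{ki}^2+Y_{ki}^2)$ and $\tilde c_i=(nN_i)^{-1}\sum_kX_{ki}Y_{ki}$ are swap-invariant. We have
$$\hat c_i=\frac{\tilde c_i}{(1-\Delta_i^2)^{1/2}},\qquad\Delta_i^2=\frac{1-c_i^2}{nN_i^2}\Big(n^{-1}\sum_kV_{ik}^2+V_i^{[2]}\Big).$$
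By (b), we may confine $\tilde c_i,\hat c_i,\hat c_j$ to a compact subset of $(-1,1)$ at an exponentially small cost. Lemma 2 then gives
$$\phi_i(\hat c_i)=\phi_i(\tilde c_i)+n^{-1}\ell_i(\tilde c_i)\Delta_i^2+O_{L^2}(pn^{-3}).$$
Apart from swap-invariant terms and the remainder, the right side equals
$$n^{-2}(1-c_i^2)\,\ell_i(\tilde c_i)N_i^{-2}V_i^{[2]}.$$
In every $L^r$, we have $N_i=1+O(n^{-1/2})$ and $\tilde c_i=c_i+(1-c_i^2)n^{-1}\sum_kU_{ik}+O(n^{-1})$. So the last display is $a_iV_i^{[2]}+O_{L^2}(pn^{-5/2})$. Under the additional hypothesis it is $b_iK_i+O_{L^2}(pn^{-3})$. Here terms with repeated patients are negligible because $\mathbf E(U_iV_i)=0$.

Each remainder is a fixed even function of the swapped data of gene $i$. Its mean does not depend on $\epsilon$ and is absorbed in $\mathcal I$. An even function has no first Hermite component, and the canonical correlations between the data of genes $i$ and $j$ are at most $\rho_{ij}/\kappa$. By Mehler's formula, two remainders have correlation at most $\rho_{ij}^2/\kappa^2$ in absolute value (compare Arcones, 1994). Summing over $i$ and $j$ gives the factor $\sqrt\tau$. ∎

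### 5.6 Joint Gaussian approximation

Let $\epsilon^0\equiv1$, and let $\epsilon^1,\dots,\epsilon^B$ be independent uniform sign vectors. Write $T^l=T^{\epsilon^l}$, and put $s_t^0=1$ and $s_t^l=s_t$ for $l\ge1$.

Let $(U^*,W^{*0},V^{*0})$ be centred Gaussian with the covariance of $(U,W,V)$. Independently, let $(W^{*l},V^{*l})$, $l\ge1$, be independent copies of $(W^{*0},V^{*0})$.

**Lemma 6.** Let $\sigma\ge c\tau$. Suppose that the deterministic coefficients $x_i,y_i$ make the variables
$$\sigma^{-1}\Big[\sum_t\{f(s_t^lW_t^{*l})-f_0\}+\sum_i(x_i+y_iU_i^*)H_2(V_i^{*l})\Big],\qquad l=0,\dots,B,$$
bounded in $L^2$. Then along any subsequence they have the same joint weak limit, if any, as the values at $\epsilon^0,\dots,\epsilon^B$ of
$$\sigma^{-1}\Big[\sum_tJ_t+\sum_i(x_iV_i^{[2]}+y_iK_i)\Big].$$

*Proof.* Lemma 4 holds uniformly over signs with $|n^{-1}\sum\epsilon_k|\le n^{-1/4}$. We may therefore replace $J_t$ by $P_t$ and let $Q\to\infty$ last. We then follow the invariance argument of Mossel, O'Donnell and Oleszkiewicz (2010).

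We have symmetric multilinear polynomials of bounded degree in the independent centred vectors $\eta_k=(U_{ik},\epsilon^l_kW_{tk},\epsilon^l_kV_{ik})_{i,t,l}$. These vectors have the covariance of the Gaussian family above. Given the signs, which take $2^B$ values, a linear form in $\eta_k$ is a centred Gaussian quadratic form. Its $L^4$ norm is therefore at most $C$ times its $L^2$ norm.

The same inequality holds for multilinear polynomials $P$ of bounded degree, also when some $\eta_k$ are replaced by Gaussian vectors. To see this, use orthonormal coordinates and write the martingale differences of $P$ as $\sum_j\eta_{kj}P_{kj}$. The inequalities of Burkholder and Minkowski give $\|P-\mathbf EP\|_4^2\le C\sum_{k,j}\|P_{kj}\|_4^2$, and we induct on the degree.

By symmetry, the part of each polynomial that involves a given $\eta_k$ has variance $O(1/n)$. Replacing that $\eta_k$ by a Gaussian vector changes the expectation of a smooth test function by $O(n^{-3/2})$. Replacing all of them costs $O(n^{-1/2})$.

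For Gaussian inputs, a linear combination of distinct-index sums of degree $q$ differs from the corresponding combination of Hermite polynomials by a relative squared $L^2$ error of $1-n(n-1)\cdots(n-q+1)/n^q$. Finally, the Hermite terms of degree above $Q$ have total variance at most $\|\Omega\|_F^2\sup_s\sum_{q>Q}f_q(s)^2/q!$. This is negligible by (9) and (c). ∎

We pass to p-values by a variant of the criterion of Hoeffding (1952). Suppose that, for every $B$, the variables $T^0,\dots,T^B$ converge after a common centring and scaling to independent $\xi_0,\dots,\xi_B$. Suppose also that $\xi_0$ has no atoms and that the others have a common law $\nu^+$. Since $\mathbf E\hat\alpha^B=\Pr(T^1,\dots,T^B\ge T^0)$, the method of moments gives
$$\hat\alpha\Rightarrow\nu^+[\xi_0,\infty).\tag{12}$$

### 5.7 Level of the swap test

We prove Theorem 1. Drop the superscript $0$ and put
$$F=\sum_t\{f(W_t^*)-f_0\}+\sum_ia_iH_2(V_i^*).$$
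Define $F^+$ in the same way with $f(s_tW_t^*)$. By Lemma 1, $F^+\ge F$. Let
$$F_2=\tfrac12f_2\sum_tH_2(W_t^*)+\sum_ia_iH_2(V_i^*),\qquad\sigma^2=\operatorname{var}F_2.$$

*Step 1: $\sigma\ge c\tau$.* On symmetric $p\times p$ matrices define
$$\Lambda M=R_1^{1/2}MR_1^{1/2},\qquad\Pi M=\tfrac12\{\operatorname{diag}(M)R_1+R_1\operatorname{diag}(M)\},\qquad\mathcal T=(I-\Pi)\Lambda.$$
The matrix with entries $A_t(X)$ is $(I-\Pi)XX^\top$, and its covariance operator is $2\mathcal T\mathcal T^*$. By (a) and the second part of (2), $\|\Omega\|_F\ge c\|\mathcal T\|_4^2$, where $\|\cdot\|_4$ is the Schatten norm.

Let $\bar\tau=\operatorname{tr}R_1^2\ge\tau/4$ and $\bar\lambda=\lambda_{\max}(R_1)$. From $(R_1-\kappa I)(\bar\lambda I-R_1)\succeq0$ we get $(R_1^2)_{ii}\le(1-\kappa)\bar\lambda+\kappa$. Hölder's inequality gives
$$\begin{aligned}\|\mathcal T\|_4\,\bar\tau^{3/2}\ge\operatorname{tr}(\mathcal T\Lambda^3)&=\tfrac12(\bar\tau^2+\operatorname{tr}R_1^4)-\sum_i(R_1^2)_{ii}(R_1^3)_{ii}\\&\ge\tfrac12(\bar\tau^2+\bar\lambda^4)-\{(1-\kappa)\bar\lambda+\kappa\}\bar\lambda\bar\tau\\&\ge\tfrac12\kappa\bar\tau^2-\kappa\bar\tau^{3/2}.\end{aligned}$$
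So $\|\Omega\|_F\ge c\tau$ for $p\ge16$, and the first sum in $F_2$ has variance at least $c\tau^2$.

Wick's formula gives $|\operatorname{cov}(W_{jk},V_i)|\le C\{\rho_{ij}\rho_{ik}+\rho_{jk}(\rho_{ij}^2+\rho_{ik}^2)\}$. By (8), the squares of these covariances sum to at most $C\sum_i\tau_i^2\le C\lambda\tau$. Since $|a_i|\le Cp/n^2$, the covariance between the two sums in $F_2$ is $O(p\lambda\tau/n^2)$. This is $o(\tau^2)$ by (4), so $\sigma\ge c\tau$.

By (9) and $\sum e_t^2\le\tau$, both $F/\sigma$ and $F^+/\sigma$ are now bounded in $L^2$. Pass to a subsequence along which their laws converge to $\nu$ and $\nu^+$, and $p/\sigma$ converges.

*Step 2: $\nu$ has no atoms.* By (6) we can write $W^*=W'+\delta\xi$, with $\xi$ standard normal in $\mathbb R^m$ and independent of $(W',V^*)$.

Suppose first that $\lim p/\sigma>0$. The probability that $f(y+\delta\xi_t)$ falls in a given unit interval is bounded away from one, uniformly in $y$ and the interval. Conditionally on $(W',V^*)$, the inequality of Rogozin (1961) shows that $F$ falls in any interval of length $L\ge1$ with probability at most $CL/\sqrt m$. So $\nu$ has no atoms.

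Suppose next that $p/\sigma\to0$, and let $F'=\mathbf E(F\mid W',V^*)$. Then $\operatorname{var}(F-F')=O(m)=o(\sigma^2)$. All covariances of $W'$ are at most $1-\delta^2$ in absolute value. By (9), the Hermite component of $F'/\sigma$ of degree $q$ therefore has variance at most $C(1-\delta^2)^q$.

Take independent copies $G_1,G_2$ of $(W',V^*)$, and put
$$\Xi(\vartheta)=F'(G_1\cos\vartheta+G_2\sin\vartheta)/\sigma.$$
The component of degree $q$ is a trigonometric polynomial of degree at most $q$ in $\vartheta$. So the Fourier coefficients of $\Xi$ decay geometrically in $L^2$, uniformly in $n$. Along a further subsequence, $\Xi$ converges in law to an analytic periodic process $\Xi_\infty$. Each $\Xi_\infty(\vartheta)$ has law $\nu$, and the values at $0$ and $\pi/2$ are independent.

An analytic periodic function takes a value $x$ either everywhere or finitely often in a period. By Fubini's theorem,
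$$\nu\{x\}=\Pr(\Xi_\infty\equiv x)\le\nu\{x\}^2.$$
So any atom has mass one. In that case $F/\sigma\to x$ in $L^{4/3}$. This is impossible, because $F_2/\sigma$ is bounded in $L^4$ and $\mathbf E\{(F/\sigma-x)F_2/\sigma\}=1$.

*Step 3: conclusion.* By (4), the remainder in (10) is $o(\tau)$. Equation (7) and Lemma 6 now give (12) with $\xi_0\sim\nu$. Since $F^+\ge F$,
$$\nu^+[\xi_0,\infty)\ge\nu[\xi_0,\infty),$$
and the right side is uniform. The portmanteau theorem gives the level statement.

By (a) and (c), $\mathbf E(F^+-F)\asymp\sum_te_t^2$. If this is $o(\tau)$, then $\nu^+=\nu$ and $\hat\alpha$ is asymptotically uniform. ∎

*Proof of Corollary 1.* The three cases follow from $\tau\ge\max(2p,\lambda^2)$. If $p=o(n^4)$, then $\sigma^2\le C\tau^2+Cp^2n^{-4}\tau\le C\tau^2$.

Suppose that $\sum e_t^2\ge c\tau$ along a subsequence. Then a joint limit $(\xi_0,\xi^+)$ of $(F,F^+)/\sigma$ satisfies $\xi^+\ge\xi_0$, with strict inequality having positive probability. The distribution function $G$ of $\nu$ is continuous, so almost surely it is not constant on any interval starting at $\xi_0$. Hence $\lim\mathbf E\hat\alpha=\mathbf EG(\xi^+)>1/2$, and $\hat\alpha$ is not asymptotically uniform. ∎

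### 5.8 Failure at the critical dimension

We prove Theorem 2.

*Choice of the $c_i$.* We arrange that $\ell_i(c_i)$ nearly vanishes for all genes, while $\ell_i'(c_i)$ is of order $p$ for a positive fraction of them.

Let $\varphi$ be the normal density. For $w=1$, integration by parts gives $f_4=4u\varphi(u)$. For $w=0$ it gives $f_4=2\varphi(u)(u^5-u^3)$ and $f_2>2u^3\varphi(u)$. In both cases $4f_2+3f_4>0$, so $h(x)\to-\infty$ as $x\uparrow1$.

For $c\in(0,1)$, average $\beta(a,b)$ over $b\in\{0,c,-c\}$ with weights $1-\pi$, $\pi/2$ and $\pi/2$. Up to a constant, this gives the even function
$$\bar\beta(a)=\tfrac14(1-\pi)f_2a^2+\tfrac12\pi\{(a-c)^2h(ac)+(a+c)^2h(-ac)\}.$$
Its derivative at $c$ is
$$\bar\beta'(c)=\tfrac12(1-\pi)f_2c+2\pi c\{h(-c^2)-c^2h'(-c^2)\}.$$
The term in braces tends to $-3f_2/16$ as $c\uparrow1$. So for $c$ near one there is $\pi\in(0,1)$, tending to $4/7$, with $\bar\beta'(c)=0$. For this choice, $\bar\beta''(c)=\pi h(c^2)+O(1)$, which is nonzero once $c$ is close enough to one. Fix such a $c$.

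Give the genes the values $c_i\in\{0,c,-c\}$ in these proportions, up to $O(1)$ genes. Then
$$\ell_i(c_i)=O(1),\qquad\ell_i'(c_i)=\tfrac12p\,c_i\,\bar\beta''(c)+O(1).$$
Hence (11) applies, and $\sum_ib_i^2\sim K_1p^3/n^5$ for some $K_1>0$.

*Choice of the dependence.* Group the genes into independent blocks of two with equal $c_i$, leaving one gene alone if $p$ is odd. Let $S_i$ and $D_i$ be $X_i+Y_i$ and $X_i-Y_i$, scaled to unit variance. Then $U_i=(S_i^2-D_i^2)/2$ and $V_i=S_iD_i$. Within a block, put
$$\mathbf ES_iS_j=\mathbf ED_iD_j=\sqrt{0.1},\qquad\mathbf ES_iD_j=-\mathbf ED_iS_j=\sqrt{0.8}.$$
The opposite signs make $R_1=R_2$. The covariance matrix of $(S_i,D_i,S_j,D_j)$ has eigenvalues $1\pm\sqrt{0.9}$. So the spectrum of $R$ is bounded above and away from zero, and $\tau\asymp p$. Also
$$\operatorname{cov}(U_i,U_j)=\operatorname{cov}(V_i,V_j)=-0.7,\qquad\operatorname{cov}(U_i,V_j)=-\operatorname{cov}(V_i,U_j)=\sqrt{0.32}.$$

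*The limit.* Apply (7), (11) and Lemma 6 with $\sigma=p(1+p/n^5)^{1/2}$. The Gaussian expression has three parts.

The first part consists of pairs of genes in different blocks, for which $s_t=1$. The variables $W_t^{*l}$ from different pairs of blocks are uncorrelated, hence independent. They are also independent of all within-block variables. This part is asymptotically $N(0,K_2p^2)$ with $K_2>0$, independently over $l$.

The second part consists of pairs within a block. It has variance $O(p)$. Its mean is zero for $l=0$, and $\mu_1p+o(p)$ with $\mu_1\ge0$ for $l\ge1$.

The third part is $\sum_ib_iU_i^*H_2(V_i^{*l})$. These sums over independent blocks are centred, uncorrelated over $l$, and jointly asymptotically normal. By Wick's formula, their variances are $\sum b_i^2$ times
$$2+2(-0.7)^3=1.314\quad(l\ge1),\qquad2+2(-0.7)^3+4(-0.32)(-0.7)=2.21\quad(l=0).$$
The extra term for $l=0$ comes from the covariances between $U$ and $V$, which random swaps remove.

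Now (12) gives (5), with $K=K_1/K_2$ and $\mu=\mu_1/\sqrt{K_2}$. ∎

### 5.9 Level of the extreme value test

We prove Theorem 3. Bernstein's inequality and Taylor's formula give, at each $\epsilon^l$,
$$\max_t|\hat d_t-s_t^lW_t^{[1]}|=O_P(n^{-1/2}\log n).$$
Let $M_l$ be $\max_t|W_t^{[1]}|$ evaluated at $\epsilon^l$, and let $G$ be the distribution function of $\max_t|W_t^*|$.

We use two results stated in Chernozhukov, Chetverikov and Kato (2017). The first concerns normalized sums of i.i.d. centred vectors in dimension $d$, with unit variances and uniformly sub-exponential coordinates. If $\log^7(dn)=o(n)$, their probabilities of rectangles are uniformly close to the Gaussian ones. Hence $G(M_0),\dots,G(M_B)$ are asymptotically independent and uniform. By (12), the p-value $\hat\alpha'$ based on $M$ is asymptotically uniform.

The second result, Nazarov's inequality, shows that $G$ has Lipschitz constant $O(\sqrt{\log n})$. Since $s_t\ge1$, we get $G(T_M^0)=G(M_0)+o_P(1)$ and $G(T_M^1)\ge G(M_1)-o_P(1)$. Therefore
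$$\mathbf E(\hat\alpha'-\hat\alpha)_+\le\Pr(M_1\ge M_0,\ T_M^1<T_M^0)\to0,$$
which gives the claim. ∎
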